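\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}_\delta}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Sball}{\mathcal{B}_{\varepsilon,\delta}}
\DeclareMathOperator{\Syl}{Syl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{rem}[defn]{Remark}
\newtheorem{sasu}[defn]{Standing Assumption}
\newtheorem{asu}[defn]{Assumption}
\newtheorem{opt}[defn]{Optimisation Problem}
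\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{The Number of Next States Needed for\\ Sinkhorn Robust $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many next states must be drawn from each visited state--action pair in order to learn a Sinkhorn robust policy with function approximation. The critic class is assumed to be Bellman complete, of polynomial size and covered by the data. Without robustness, one next state per pair and polynomially many pairs then suffice. With robustness there are three regimes in the accuracy $\eta$. With fewer than $c\log^2(1/\eta)$ next states per pair, no number of pairs suffices uniformly over state spaces. With between $C\log^2(1/\eta)$ and $\eta^{-1+\xi}$ next states, for any fixed $\xi>0$, the minimax number of pairs is $\exp(\Theta(\log^3(1/\eta)))$. With $C/\eta$ next states it is polynomial. In particular, $m$ next states per pair leave an irreducible loss of $\exp(-\Theta(\sqrt m))$, so the bias of one-sample robust deep $Q$-learning cannot be removed under these assumptions. Over an exponentially wide range of accuracies we also obtain the sharp dependence on the regularisation parameter. The upper bound replaces the Bellman target by a Sylvester determinant with one next state in each row.
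\end{abstract}

\section{Introduction}\label{sec:intro}

$Q$-learning works with realised transitions alone because the Bellman operator is linear in the transition law. A single next state gives an unbiased target, and regression averages out the noise across different states. If the class of critics is closed under the Bellman operator and the data cover the relevant states, then fitted $Q$-iteration has a sample complexity that does not depend on the state space \cite{munos,chenjiang}. No state has to be visited twice.

A distributionally robust Bellman operator \cite{iyengar,nilim} is not linear in the transition law. Lu, Sester and Zhang \cite{lsz} meet this difficulty in their Robust DQN (RDQN) algorithm for Sinkhorn ambiguity sets. To avoid counterfactual next states, they maximise the dual objective of \cite{wgx} separately for each observed transition. This creates a bias \cite[Remark 3.7]{lsz}, which remains in their error bound as a structural term \cite[Corollary 3.9]{lsz}. They suggest two remedies: learning the dual multiplier, or drawing several next states from the same pair.

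This leaves a basic question about robust learning on large state spaces. Does the structural error belong to the algorithm or to the data, and if it belongs to the data, how many next states remove it? We answer both parts with matching upper and lower bounds.

\subsection{Contributions}

Let $n^*(\eta,m)$ be the minimax number of state--action pairs needed to learn an $\eta$-optimal robust policy when each pair comes with $m$ next states.

\begin{enumerate}
\item For fixed radius $\varepsilon$, regularisation $\delta$ and $\xi\in(0,1)$, we prove the following trichotomy (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\toprule
Next states per pair & $n^*(\eta,m)$\\
\midrule
$m\le c\log^2(1/\eta)$ & $\infty$\\
$C\log^2(1/\eta)\le m\le \eta^{-1+\xi}$ & $\exp\big(\Theta(\log^3(1/\eta))\big)$\\
$m\ge C/\eta$ & polynomial in $1/\eta$\\
\bottomrule
\end{tabular}
\end{center}
\item The upper bounds hold in every dimension and for every prior measure. They need no function class for the dual multiplier, no lower bound on that multiplier, and no model of the transitions.
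\item The lower bounds hold for all algorithms, already on subsets of the real line, with two actions, and with a robust $Q$ function that is known not to depend on the state.
\item For $e^{-c/\delta}\le\eta\le\delta^{C}$, the first threshold is $\Theta(\delta^{-1}\log^2(1/\eta))$ and the middle regime has $\log n^*=\Theta(\delta^{-1}\log^3(1/\eta))$ (Corollary~\ref{cor:delta}). The regularisation thus determines how many counterfactual samples are required.
\end{enumerate}

\subsection{Related Literature}

In tabular problems every pair is revisited. The bias of a one-sample robust target can then be handled by multilevel Monte Carlo \cite{liu} or by stochastic approximation on several time scales \cite{liang,wangzhang}. With function approximation, known guarantees use a further assumption. Panaganti et al.\ \cite{panaganti} assume that a second function class approximately contains the optimal dual variables, and the bound of Mandal et al.\ \cite{mandal} carries the approximation errors of such classes. Cheng et al.\ \cite{cheng} assume a smooth transition density and learn a generator for it. Risk-sensitive learning without nested simulation also fits auxiliary functions \cite{coache}. The hardness result of \cite{lzzb} comes from states that the reference dynamics fail to reach. Our lower bounds hold under perfect coverage of the critic class.

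The closest earlier work in spirit is the theory of multi-observation elicitation of Casalaina-Martin et al.\ \cite{casalaina}; see also \cite{frongillo}. They show that a statistic cannot be elicited from $m$ observations if mixtures of $m$-fold products over two of its level sets coincide. They also relate elicitability to algebraic level sets, and construct statistics for which no finite $m$ suffices. Their criterion is the starting point of our lower bounds. Their results concern exact elicitation, whereas we need the rate at which the obstruction disappears.

We use several other classical ideas. These are moment-matching priors \cite{lns}, randomly planted states in offline lower bounds \cite{foster}, estimation by pairwise tests \cite{birge}, and the representation of a sign, instead of a value, by a polynomial of low degree \cite{brs}. The rate $\exp(-\Theta(\sqrt m))$ has the same origin as in Newman's theorem on rational approximation \cite{newman}, and our change of variables is borrowed from sinc approximation \cite{stenger}.

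Section~\ref{sec:setting} sets up the problem, Section~\ref{sec:algorithm} contains the algorithm and the main results, and Section~\ref{sec:applications} applies them. Section~\ref{sec:conclusion} concludes, and the longer proofs are collected in Section~\ref{sec:proofs}.

\section{Setting and Preliminaries}\label{sec:setting}

\subsection{Distributionally Robust Markov Decision Processes}

We use the model of \cite{lsz} with state space $\X\subset\R^d$, finite action set $A$, reward $r$, discount factor $\gamma\in(0,1)$, reference kernel $\widehat\PP$ and prior probability measure $\nu$ on $\X$. With $H$ denoting relative entropy and $\Pi$ the set of couplings, let
\[
W_\delta(\PP,\PP'):=\inf_{\pi\in\Pi(\PP,\PP')}\Big\{\int\|z-y\|\D\pi(z,y)+\delta H(\pi\mid\PP\otimes\nu)\Big\},
\qquad
\Sball(\PP):=\{\PP': W_\delta(\PP,\PP')\le\varepsilon\}.
\]
We call $\PP$ \emph{admissible} if $W_\delta(\PP,\PP)\le\varepsilon/2$. Throughout, $B:=1/(1-\gamma)$ and $R:=1/\delta$.

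\begin{sasu}\label{asu:model}
The set $\X$ is compact with diameter at most $1$, and $0<10\delta\le\varepsilon\le1$. The reward $r:\X\times A\times\X\to[0,1]$ is continuous, and Lipschitz in its first two arguments. The map $(x,a)\mapsto\widehat\PP(x,a)$ is weakly continuous and takes admissible values.
\end{sasu}

Admissibility strengthens \cite[Assumption 2.5]{lsz} by a factor of two. The condition $\varepsilon\ge10\delta$ holds in all applications in \cite[Section 4]{lsz}. The operator
\[
(\HH Q)(x,a):=\inf_{\PP\in\Sball(\widehat\PP(x,a))}\E_\PP\Big[r(x,a,X_1)+\gamma\max_{a'}Q(X_1,a')\Big]
\]
is a $\gamma$-contraction on $C(\X\times A)$. Its fixed point $Q^*_\delta$ gives the optimal robust value $V_\delta=\max_aQ^*_\delta(\cdot,a)$ \cite[Proposition 2.8, Theorem 2.9]{lsz}. Let $V^\pi_\delta$ be the worst-case value of a policy $\pi:\X\to A$. If $\pi$ is greedy for $Q$, then by \cite[Proposition 3.17]{lsz}
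\begin{equation}\label{eq:greedy}
\|V_\delta-V^\pi_\delta\|_\infty\le2B\|Q-Q_\delta^*\|_\infty .
\end{equation}

\subsection{Optimisation Problem}

Let $\F$ be a class of continuous critics $\X\times A\to[0,B]$, let $\mu$ be a probability measure on $\X\times A$, and fix $p\ge2B$.

\begin{asu}\label{asu:class}
For all $u\in(0,1]$ the following hold.
\begin{itemize}
\item[(i)] \emph{Completeness:} $\HH\F\subseteq\F$.
\item[(ii)] \emph{Size:} $\F$ contains a $u$-net for $\|\cdot\|_\infty$ with at most $(p/u)^p$ elements.
\item[(iii)] \emph{Coverage:} if $Q,Q'\in\F$ and $\|Q-Q'\|_\infty\ge2u$, then $\mu(|Q-Q'|\ge u)\ge(u/p)^p$.
\end{itemize}
\end{asu}

For example, (ii) and (iii) hold with some $p$ for clipped ReLU networks of fixed architecture and bounded weights, if $\X$ is a cube and $\mu$ has a density bounded away from zero.

\begin{opt}\label{opt}
The learner knows everything except $\widehat\PP$. It observes $n$ independent blocks $(x_i,a_i,Z_{i,1},\dots,Z_{i,m})$, where $(x_i,a_i)\sim\mu$ and, given this pair, the $Z_{i,j}$ are independent with law $\widehat\PP(x_i,a_i)$. It must return a policy $\pi$ such that $\|V_\delta-V_\delta^\pi\|_\infty\le\eta$ with probability at least $2/3$.
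\end{opt}

For given $(\varepsilon,\delta,\gamma,p)$, let $n^*(\eta,m)$ be the least $n$ for which some learner, possibly randomised, solves this problem on every instance satisfying Assumptions~\ref{asu:model} and~\ref{asu:class}. We set $n^*(\eta,m)=\infty$ if there is no such $n$. The case $m=1$ is the data model of RDQN.

\section{The Robust $Q$-learning Algorithm and its Optimality}\label{sec:algorithm}

\subsection{Dualising the Level Sets}

For continuous $f:\X\to[0,1]$ and admissible $\PP$, put $\Phi_f(\PP):=\inf_{\PP'\in\Sball(\PP)}\E_{\PP'}[f]$. For a level $t\in[0,1]$ and $\beta\ge0$, define
\begin{equation}\label{eq:ell}
\ell(\beta,z):=\frac\varepsilon\delta+\log\int e^{\beta(t-f(y))-\|z-y\|/\delta}\,\nu(\mathrm dy),
\qquad G_\PP(\beta):=\E_{Z\sim\PP}[\ell(\beta,Z)].
\end{equation}
By \cite[Remark 2.6]{lsz}, $\delta G_\PP(0)=\varepsilon-\min_{\PP'}W_\delta(\PP,\PP')\ge\varepsilon/2$. Together with the definition, this gives
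\begin{equation}\label{eq:basic}
G_\PP\text{ is convex and $1$-Lipschitz},\qquad 5\le G_\PP(0)\le R,\qquad|\ell(\beta,z)-\ell(\beta,z')|\le R .
\end{equation}
The duality of Wang, Gao and Xie \cite[Theorem I]{wgx}, which applies because $G_\PP(0)\ge0$, becomes after the substitution $\beta=1/(\lambda\delta)$ for the multiplier $\lambda$
\begin{equation}\label{eq:dual}
\Phi_f(\PP)-t=\sup_{\beta>0}\frac{-G_\PP(\beta)}{\beta}.
\end{equation}
Hence $\Phi_f(\PP)\le t$ if and only if $G_\PP\ge0$. We will decide such inequalities without estimating $\Phi_f(\PP)$.

\subsection{Tests from Next States}

\begin{defn}
An \emph{$(m,M)$-test of accuracy $\theta$} is a family of maps $\psi_{f,t}:\X^m\to[-M,M]$, jointly Borel in all arguments, such that for every admissible $\PP$
\[
\Phi_f(\PP)\le t-\theta\ \Longrightarrow\ \E_{\PP^{\otimes m}}[\psi_{f,t}]\ge1,
\qquad
\Phi_f(\PP)\ge t+\theta\ \Longrightarrow\ \E_{\PP^{\otimes m}}[\psi_{f,t}]\le-1 .
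\]
\end{defn}

\begin{prop}\label{prop:tests}
Let $0<\theta\le1/10$ and $S:=\log(R/\theta)$. For an absolute constant $C$, an $(m,M)$-test of accuracy $\theta$ exists in each of the following cases:
\begin{itemize}
\item[(i)] $m\ge CRS^2$ and $M=\exp(CRS^3)$;
\item[(ii)] $m\ge Re^{4R}/\theta$ and $M=6R/\theta$.
\end{itemize}
\end{prop}

The idea behind (i) is that a convex function which is positive at both ends of an interval generically has either no zero or two zeros. We transfer this alternative to a trigonometric polynomial of degree $O(RS^2)$ whose coefficients are linear in $\PP$. The two cases then differ in the sign of a discriminant. The discriminant is a determinant, so it is estimated without bias by computing each row from a different next state.

\subsection{The Algorithm}

\begin{algo}[Robust fitted $Q$-iteration by tests]\label{algo}
Let $u:=\eta/(30B^2)$, let $\NN\subseteq\F$ be a $u$-net as in Assumption~\ref{asu:class}, and let $\psi$ be a test of accuracy $u/B$. Choose $Q_0\in\NN$ and $K$ with $\gamma^K\le u$. For $k=0,\dots,K-1$:
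\begin{enumerate}
\item Put $f_i:=B^{-1}\big(r(x_i,a_i,\cdot)+\gamma\max_{a'}Q_k(\cdot,a')\big)$.
\item For $Q,Q'\in\NN$, put $d_i:=(Q'-Q)(x_i,a_i)$, $t_i:=(Q+Q')(x_i,a_i)/(2B)$ and
\[
\Sigma_{Q_k}(Q,Q'):=\sum_{i:\,|d_i|\ge6u}\sgn(d_i)\,\psi_{f_i,t_i}(Z_{i,1},\dots,Z_{i,m}).
\]
\item Let $Q_{k+1}$ be the first $Q\in\NN$ such that $\Sigma_{Q_k}(Q,Q')>0$ for all $Q'\in\NN$ with $\|Q-Q'\|_\infty\ge12u$. If there is none, let $Q_{k+1}:=Q_k$.
\end{enumerate}
Return a greedy policy for $Q_K$.
\end{algo}

\begin{thm}[Upper bounds]\label{thm:upper}
Let $\eta\in(0,1]$ and $S:=\log\big(30B^3/(\delta\eta)\big)$. For an absolute constant $C$, Algorithm~\ref{algo} gives
\begin{itemize}
\item[(i)] $\log n^*(\eta,m)\le C\delta^{-1}S^3+Cp(S+\log p)$ if $m\ge C\delta^{-1}S^2$;
\item[(ii)] $\log n^*(\eta,m)\le Cp(S+\log p)$ if $m\ge30B^3e^{4/\delta}/(\delta\eta)$.
\end{itemize}
\end{thm}

\subsection{Matching Lower Bounds}

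\begin{thm}[Lower bounds]\label{thm:lower}
Let $\xi\in(0,1)$ and $\Lambda:=\eta^{-\xi/25}$. Suppose that either
\begin{itemize}
\item[(a)] $\eta$ is sufficiently small in terms of $(\varepsilon,\delta,\xi)$, and $k:=\lceil\frac15\log^2\Lambda\rceil$; or
\item[(b)] $\eta$ is below an absolute constant, $e^{-\varepsilon/(16\delta)}\le\eta\le\delta^{50/\xi}$, and $k:=\lceil\frac{\varepsilon}{40\delta}\log^2\Lambda\rceil$.
\end{itemize}
Then $n^*(\eta,m)=\infty$ for $m\le k$, and $n^*(\eta,m)\ge\frac14\Lambda^k$ for $m\le\eta^{-1+\xi}$. The hard instances have a finite state space, two actions, uniform $\mu$, and critics that depend only on the action. In case (a), $\X\subset\R$.
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) immediately give our main result.

\begin{thm}[The three regimes]\label{thm:main}
Fix $\varepsilon,\delta,\gamma,p$ and $\xi\in(0,1)$. There are $c,C>0$ such that, for all sufficiently small $\eta$:
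\begin{itemize}
\item[(i)] if $m\le c\log^2(1/\eta)$, then $n^*(\eta,m)=\infty$;
\item[(ii)] if $C\log^2(1/\eta)\le m\le\eta^{-1+\xi}$, then $c\log^3(1/\eta)\le\log n^*(\eta,m)\le C\log^3(1/\eta)$;
\item[(iii)] if $m\ge C/\eta$, then $n^*(\eta,m)\le\eta^{-C}$.
\end{itemize}
\end{thm}

\section{Applications}\label{sec:applications}

\subsection{The Structural Error of Robust Deep $Q$-learning}

Let $\eta^*(m):=\inf\{\eta>0:n^*(\eta,m)<\infty\}$. This is the best accuracy that can be guaranteed with $m$ next states per pair, however many pairs are available.

\begin{cor}\label{cor:floor}
There are $c,C>0$, depending on $(\varepsilon,\delta,\gamma)$, such that for all $m\ge1$
\[
e^{-C\sqrt m}\le\eta^*(m)\le Ce^{-c\sqrt m}.
\]
\end{cor}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower}(a) with $\xi=1/2$ and $\eta=e^{-C\sqrt m}$ for large $C$, and note that $n^*$ is non-increasing in $\eta$. The upper bound follows from Theorem~\ref{thm:upper}(i) for large $m$, and from $\eta^*(m)\le B$ for the remaining $m$.
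\end{proof}

In particular $\eta^*(1)>0$. Any error bound for RDQN, or for any other method based on realised transitions, must contain a term that does not vanish as $n\to\infty$, as long as it relies only on Assumptions~\ref{asu:model} and~\ref{asu:class}. This includes methods that learn the multiplier with a second network. For Sinkhorn balls, such methods therefore need an additional hypothesis, for instance dual realizability as in \cite{panaganti}. Without robustness there is no such term: $\psi_{f,t}(z)=(t-f(z))/\theta$ is a $(1,1/\theta)$-test for the mean, and Algorithm~\ref{algo} needs polynomially many single transitions.

\subsection{Next States and $\delta$}

\begin{cor}\label{cor:delta}
Fix $\varepsilon,\gamma,p$ and $\xi\in(0,1)$. There are $c,C,\eta_0>0$, independent of $\delta$, with the following property. Let $e^{-\varepsilon/(16\delta)}\le\eta\le\min\{\eta_0,\delta^{50/\xi}\}$. Then $n^*(\eta,m)=\infty$ for $m\le c\delta^{-1}\log^2(1/\eta)$, and
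\[
c\delta^{-1}\log^3(1/\eta)\le\log n^*(\eta,m)\le C\delta^{-1}\log^3(1/\eta)
\quad\text{for}\quad C\delta^{-1}\log^2(1/\eta)\le m\le\eta^{-1+\xi}.
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:lower}(b) with Theorem~\ref{thm:upper}(i). Here $S=O(\log(1/\eta))$ because $\eta\le\delta$.
\end{proof}

In \cite{lsz}, a small $\delta$ serves to approximate the Wasserstein ball. Corollary~\ref{cor:delta} gives the statistical cost of this choice: in the stated range, the number of next states needed per pair is proportional to $1/\delta$.

\section{Conclusion}\label{sec:conclusion}

Under assumptions that make ordinary fitted $Q$-iteration work, Sinkhorn robust learning needs counterfactual next states. The order $\log^2(1/\eta)$ is necessary and sufficient for a sample size that is independent of the state space, and $\eta^{-1+o(1)}$ is the threshold for a polynomial one. Between these thresholds the minimax sample size is quasi-polynomial.

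These results are statistical. Algorithm~\ref{algo} searches a net and evaluates integrals under the known prior exactly, and we do not claim that it is computationally efficient. The lower bounds are worst-case statements, in which the prior depends on $\eta$ and the state space grows with $n$. A known modulus of continuity for $\widehat\PP$ would let nearby states substitute for repeated draws, at a cost that depends on the dimension. The leading constants remain open, as does the dependence on $\delta$ outside the range of Corollary~\ref{cor:delta}.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

In this section $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{Auxiliary results}

In the first three lemmas we fix $f$, $t$ and $\theta\in(0,1/10]$. We put $S:=\log(R/\theta)$, so that $e^S\ge100$ and $e^S\ge R\ge10$.

\begin{lem}\label{lem:window}
There is $\bar\beta>0$ such that $|\ell|\le3R$ on $[0,\bar\beta]\times\X$ and, for every admissible $\PP$,
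\[
\Phi_f(\PP)\le t-\theta\ \Longrightarrow\ \min_{[0,\bar\beta]}G_\PP\ge\theta,
\qquad
\Phi_f(\PP)\ge t+\theta\ \Longrightarrow\ \min_{[0,\bar\beta]}G_\PP\le-\theta .
\]
\end{lem}

\begin{proof}
Fix $z_0\in\X$, and note that $|\ell(0,z_0)|\le R$. Let $\bar\beta$ be the smaller of $4R/\theta$ and the first $\beta$ with $|\ell(\beta,z_0)|=2R$. The bound on $\ell$ follows from \eqref{eq:basic}.

If $\Phi_f(\PP)\le t-\theta$, then \eqref{eq:basic} and \eqref{eq:dual} give $G_\PP(\beta)\ge\max\{5-\beta,\theta\beta\}\ge\theta$.

If $\Phi_f(\PP)\ge t+\theta$, then some $\beta_1>0$ satisfies $G_\PP(\beta_1)\le-\theta\beta_1/2$. By \eqref{eq:basic}, $\beta_1>5$, so $G_\PP(\beta_1)\le-\theta$. If $\beta_1>4R/\theta$, convexity gives $G_\PP(4R/\theta)\le R-2R$. Thus $\min_{[0,4R/\theta]}G_\PP\le-\theta$, and it remains to treat the case $\bar\beta<4R/\theta$. If $\ell(\bar\beta,z_0)=-2R$, then $G_\PP(\bar\beta)\le-R$. If $\ell(\bar\beta,z_0)=2R$, then convexity gives $\ell(\beta,z_0)\ge2R$, and hence $G_\PP(\beta)\ge R$, for all $\beta\ge\bar\beta$. In that case the minimum lies in $[0,\bar\beta]$.
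\end{proof}

\begin{lem}\label{lem:strip}
For each $z\in\X$, the function $F_z(s):=\ell\big(\bar\beta(1+\tanh s)/2,z\big)$ extends holomorphically to the strip $|\im s|\le1/(80R)$, where $|F_z|\le4R$.
\end{lem}

\begin{proof}
The function $L(b):=\exp\ell(\bar\beta(1+b)/2,z)$ has the form $\int e^{bY}\D\kappa$ for a finite measure $\kappa$ and a bounded function $Y$. It is entire, and $|\log L|\le3R$ on $[-1,1]$. Let $b_0=\tanh s_0$ be real and $\varrho:=1-|b_0|$. Under the probability measure $e^{b_0Y}\kappa/L(b_0)$,
\[
\E[e^{\varrho|Y|}]\le\frac{L(b_0+\varrho)+L(b_0-\varrho)}{L(b_0)}\le2e^{6R}\le e^{7R}.
\]
For complex $b$ with $|b-b_0|\le\varrho/(20R)$, Jensen's inequality gives
\[
|L(b)/L(b_0)-1|\le\E\big[e^{|b-b_0||Y|}\big]-1\le e^{7/20}-1<\tfrac12 .
\]
On this disc $\log L$ is therefore holomorphic and bounded by $3R+1$. For $|\zeta|\le1/4$ we have
\[
|\tanh(s_0+\zeta)-b_0|=\frac{(1-b_0^2)|\tanh\zeta|}{|1+b_0\tanh\zeta|}\le4\varrho|\zeta| .
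\]
Hence $F_z$ extends to every disc of radius $1/(80R)$ with a real centre. These extensions agree on the real axis, and so on their overlaps.
\end{proof}

\begin{lem}\label{lem:zeros}
Let $\tau_0:=e^{-2S}$. There are an even integer $q\le CRS^2$, a number $\iota\ge e^{-CS}$, and Laurent polynomials $h_z(w)=\sum_{|j|\le q}c_j(z)w^j$, real on the unit circle, with $|c_j(z)|\le CR$ and $c_{\pm q}(z)=\iota$, which have the following property. For admissible $\PP$, $h:=\E_\PP[h_Z]$ and all $\tau\in[\tau_0,2\tau_0]$:
\begin{itemize}
\item[(i)] if $\Phi_f(\PP)\le t-\theta$, then $h+\tau$ is positive on the unit circle;
\item[(ii)] if $\Phi_f(\PP)\ge t+\theta$, then $h+\tau$ has exactly two zeros on the unit circle, both simple.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Construction.} Let $U_z(s):=e^{-s^2/S}F_z(s)$, $T:=C_1S$ and $\epsilon:=e^{-18S}$. We measure errors by the larger of the suprema of a function and of its derivative on $[-T,T]$. By Lemma~\ref{lem:strip} and Cauchy's estimate, $|U_z|+|U_z'|\le CR^2(1+|s|)e^{-s^2/S}$ on $\R$. For a large absolute $C_1\ge3$, the periodisation $\sum_{j\in\mathbb Z}U_z(s+2Tj)$ is therefore within $\epsilon/3$ of $U_z$.

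The periodisation is holomorphic and bounded by $CR$ on the strip of Lemma~\ref{lem:strip}. Its Fourier coefficients thus satisfy $|c_j(z)|\le CR\exp(-\pi|j|/(80RT))$. Keeping only $|j|<q$, for a suitable even $q\le CRS^2$, adds an error of at most $\epsilon/3$. Finally add $2\iota\cos(\pi qs/T)$ with $\iota:=\epsilon/(6q)$, which costs another $\epsilon/3$. This defines $h_z$ in the variable $w=e^{i\pi s/T}$. After averaging over $\PP$, the function $\widetilde U(s):=h(e^{i\pi s/T})$ is within $\epsilon$ of
\[
U(s):=e^{-s^2/S}g(\tanh s),\qquad g(b):=G_\PP(\bar\beta(1+b)/2).
\]

\emph{Case (i).} Lemma~\ref{lem:window} gives $U>0$, so $\widetilde U+\tau\ge\tau_0-\epsilon>0$.

\emph{Case (ii).} By Lemma~\ref{lem:window}, $g(b_1)\le-\theta$ for some $b_1\in[-1,1]$, and $g(0)\le3R$. By convexity, $b_2:=(1-e^{-S}/8)b_1$ satisfies $g(b_2)\le-\theta/2$. The point $s_2:=\operatorname{artanh}b_2$ satisfies $|s_2|\le\frac12(S+\log16)\le S$. Since $\theta\ge10e^{-S}$, we get $U(s_2)\le-5\tau_0$, and so $\widetilde U(s_2)+\tau<0$. For $3S\le|s|\le T$ we have $|U(s)|\le3Re^{-9S}$, and so $\widetilde U(s)+\tau>0$.

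On $[-3S,3S]$ consider $N:=e^{s^2/S}(U+\tau)$ and $\widetilde N:=e^{s^2/S}(\widetilde U+\tau)$. They satisfy
\[
|\widetilde N-N|\le e^{-9S},\qquad|\widetilde N'-N'|\le7e^{-9S}.
\]
As a function of $b=\tanh s$, $N=g(b)+\tau\exp(\operatorname{artanh}^2(b)/S)$ is convex, because $|\operatorname{artanh}|$ is convex. At $b_2$ it is at most $-3\tau_0$.

Let $s>s_2$ be a zero of $\widetilde N$. Then $N(s)\ge-\tau_0$, so by convexity the derivative of $N$ in $b$ is at least $\tau_0$ there. Hence $N'(s)\ge\tau_0/\cosh^2s\ge e^{-8S}$, and $\widetilde N'(s)>0$. Every zero to the right of $s_2$ is thus a simple upcrossing, so there is exactly one. By the same argument there is exactly one zero to the left, and it is simple.
\end{proof}

For $h$ as in Lemma~\ref{lem:zeros}, let $\Syl_\tau(h)$ be the $4q\times4q$ Sylvester matrix of the polynomials $w^{q+1}h'(w)$ and $w^q(h(w)+\tau)$, both of degree $2q$. Each of its rows is an affine function of the coefficients of $h$. Put $\tau_j:=\tau_0(1+j/(2q))$ for $j=0,\dots,2q$.

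\begin{lem}\label{lem:resultant}
The number $\big(\frac4{\iota\tau_0}\big)^{2q}\sum_{j=0}^{2q}\det\Syl_{\tau_j}(h)$ is at least $1$ in case (i) of Lemma~\ref{lem:zeros}, and at most $-1$ in case (ii).
\end{lem}

\begin{proof}
The polynomial $w^{q+1}h'(w)$ has leading coefficient $q\iota$ and constant coefficient $-q\iota$. Its roots $w_1,\dots,w_{2q}$, listed with multiplicity, therefore have product $-1$. Since $q$ is even, the product formula for the resultant gives
\[
\det\Syl_\tau(h)=(q\iota)^{2q}\prod_{l=1}^{2q}\big(h(w_l)+\tau\big).
\]
We have $h(1/\bar w)=\overline{h(w)}$. The roots off the unit circle thus come in pairs $w,1/\bar w$ of equal multiplicity, and each pair contributes a non-negative factor.

In case (i), the roots on the circle contribute positive factors, so the determinant is non-negative. In case (ii), $h+\tau$ is negative on one open arc and positive off its closure. The angular derivative of $h$ is non-zero at the two ends of this arc, with opposite signs. The arc therefore contains an odd number of the $w_l$, and the determinant is non-positive.

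All $2q+1$ summands thus have the same sign. Each of the $2q$ numbers $-h(w_l)$ is at distance less than $\tau_0/(4q)$ from at most one $\tau_j$. For some $j$, every factor then has modulus at least $\tau_0/(4q)$, and $|\det\Syl_{\tau_j}(h)|\ge(\iota\tau_0/4)^{2q}$.
\end{proof}

For the lower bounds it is convenient to let different states share a position.

\begin{defn}
A \emph{blueprint} is a probability measure $\nu_0$ on pairs consisting of a position in $\R^d$ and a payoff $f\in[0,1]$, together with finitely many atoms of $\nu_0$, called \emph{sites}. The positions lie in a set of diameter at most $1/2$, and each site has mass at least $e^{-\varepsilon/(3\delta)}$. For a law $\PP$ on the sites, we define $\ell$, $G_\PP$ and $\Phi_f(\PP)$ by \eqref{eq:ell} and \eqref{eq:dual}, with $t=1/2$, $\nu=\nu_0$, and distances measured between positions.
\end{defn}

The next lemma says that learning is hard whenever the robust value oscillates many times along a short algebraic curve of reference laws.

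\begin{lem}\label{lem:hard}
Let $\xi\in(0,1)$, let $\Lambda:=\eta^{-\xi/25}$ exceed a sufficiently large absolute constant, and put $\sigma:=(\eta\Lambda^{15})^{1/2}\le\Lambda^{-5}$ and $I:=[\Lambda^{-1},1]$. Let $1\le\omega\le\Lambda$ and $\varphi\in\R$. Suppose that the sites of a blueprint carry laws $\overline\PP$ and $\PP_s=(1+\phi_s)\overline\PP$, $s\in I$, such that:
\begin{itemize}
\item[(i)] $|\phi_s|\le\sigma\Lambda^4$, and for each site $z$ the map $s\mapsto\phi_s(z)$ lies in the span of $s^{-2},\dots,s^2$;
\item[(ii)] for all $b,s\in I$,
\[
\big|\sigma^{-2}G_{\PP_s}(\Lambda^3b)-D(b,s)-\alpha(b)\cos(\omega\log b-\varphi)\big|\le\Lambda^{-12},
\]
where $D(s,s)=0$, $D(b,s)\ge(b-s)^2/2$ and $\Lambda^{-11}\le\alpha(b)\le\Lambda^{-5}$.
\end{itemize}
Then the conclusions of Theorem~\ref{thm:lower} on $n^*$ hold with $k=\lceil\omega\log\Lambda/20\rceil$, through instances with $\X\subset\R^d$.
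\end{lem}

\begin{proof}
\emph{Step 1: the robust value oscillates.} Consider the points $s$ with $\omega\log s-\varphi\in\pi\mathbb Z$ and $b_\pm:=se^{\pm1/\omega}\in I$. There are at least $(\omega\log\Lambda-2)/\pi-1\ge4k+3$ of them. For such $s$, let $g(b):=\sigma^{-2}G_{\PP_s}(\Lambda^3b)$. This function is convex on $[0,\infty)$, and
\[
\Phi_f(\PP_s)-\tfrac12=\eta\Lambda^{12}\sup_{b>0}\frac{-g(b)}b .
\]
If the cosine equals $-1$ at $s$, then $g(s)\le-3\Lambda^{-12}$, and $\Phi_f(\PP_s)\ge\frac12+3\eta$.

Suppose the cosine equals $1$ at $s$. Then $g\ge\Lambda^{-11}\cos1-\Lambda^{-12}\ge3\Lambda^{-12}$ on $[b_-,b_+]$. Since $|b_\pm-s|\ge s/(2\omega)\ge\Lambda^{-2}/2$, we have $g(b_\pm)\ge\Lambda^{-4}/8$, whereas $g(s)\le2\Lambda^{-5}$. By convexity, $g\ge g(b_-)$ on $[0,b_-]$, and $g$ has slope at least $3\Lambda^{-12}$ on $[b_+,\infty)$. As $b_+\le1$, it follows that $g(b)\ge3\Lambda^{-12}b$ for all $b>0$. Hence $\Phi_f(\PP_s)\le\frac12-3\eta$.

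\emph{Step 2: a finite state space.} Let $\zeta:=\delta\eta/5$ and $N\in\mathbb N$. Partition the support of $\nu_0$ into finitely many cells of diameter at most $\zeta$, each site being a cell of its own. Pick a point in each cell. Replace the cell by $N$ states in $\R^d$ within distance $\zeta$ of the position of that point, keeping all states distinct. Give each of them the payoff of that point and a fraction $1/N$ of the mass of the cell. This defines $\X$, $\nu$ and $f$.

Let $\widetilde\PP_s$ draw a site from $\PP_s$ and then one of its $N$ states uniformly. The coupling that keeps the site and redraws the state shows that
\[
W_\delta(\widetilde\PP_s,\widetilde\PP_s)\le2\zeta+\varepsilon/3\le\varepsilon/2,
\]
so $\widetilde\PP_s$ is admissible. For both $\PP_s$ and $\widetilde\PP_s$ we have $G(0)\ge5$. Thus $-G(\beta)/\beta\le-4$ for $\beta\le1$, while $\liminf_{\beta\to\infty}-G(\beta)/\beta\ge-1/2$. The supremum in \eqref{eq:dual} can therefore be restricted to $\beta\ge1$.

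The construction changes $G(\beta)$ by at most $4\zeta/\delta+\beta\zeta$, so $|\Phi_f(\widetilde\PP_s)-\Phi_f(\PP_s)|\le\eta$. By the last bound in \eqref{eq:basic}, $s\mapsto\Phi_f(\widetilde\PP_s)$ is continuous. We apply the intermediate value theorem between consecutive points of Step 1. This gives $s_0<\dots<s_{4k+1}$ in $I$ with
\begin{equation}\label{eq:levels}
\Phi_f(\widetilde\PP_{s_j})=\tfrac12+(-1)^j\tfrac32\eta .
\end{equation}

\emph{Step 3: matching moments.} The divided-difference weights $s_j^{2k}/\prod_{l\ne j}(s_j-s_l)$ alternate in sign and annihilate $s^{-2k},\dots,s^{2k}$. After normalisation, they give probability measures $\pi_+$ on the $s_j$ with even index and $\pi_-$ on those with odd index, which agree on these powers. Let $\mathsf P_\pm:=\int\PP_s^{\otimes m}\pi_\pm(\mathrm ds)$. The density of $\mathsf P_+-\mathsf P_-$ with respect to $\overline\PP^{\otimes m}$ is
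\[
\sum_{J\subseteq\{1,\dots,m\}}\int\prod_{j\in J}\phi_s(z_j)\,(\pi_+-\pi_-)(\mathrm ds).
\]
By (i), the terms with $|J|\le k$ vanish. In particular $\mathsf P_+=\mathsf P_-$ if $m\le k$. The other terms are orthogonal in $L^2(\overline\PP^{\otimes m})$, since $\phi_s$ has mean zero, and they are bounded by $2(\sigma\Lambda^4)^{|J|}$. If $m\le\eta^{-1+\xi}$, then $m\sigma^2\Lambda^8\le\Lambda^{-2}$, and the total variation distance satisfies
\[
\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le\Big(\sum_{l>k}(m\sigma^2\Lambda^8)^l\Big)^{1/2}\le\Lambda^{-k}.
\]
Passing from $\PP_s$ to $\widetilde\PP_s$ only adds independent uniform choices, and does not change this distance.

\emph{Step 4: two families of decision processes.} Let $A=\{0,1\}$, $r(x,0,y)=1/2$ and $r(x,1,y)=f(y)$. Let $\mu$ be uniform, and let $\F$ consist of all $[0,B]$-valued functions of the action alone. In family $\pm$, draw $s(x)\sim\pi_\pm$ independently for each $x\in\X$, once and for all, and set $\widehat\PP(x,a):=\widetilde\PP_{s(x)}$. By \eqref{eq:levels}, every realisation satisfies
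\[
(\HH Q)(x,a)=\tfrac12\pm\tfrac32\eta a+\gamma\max Q\qquad\text{for all }Q\in\F .
\]
Hence $\F$ is complete. The other parts of Assumption~\ref{asu:class} hold because $p\ge2B$, and Assumption~\ref{asu:model} holds by Step 2.

Fix a state $x_0$. We have $V^\pi_\delta(x_0)\le Q^*_\delta(x_0,\pi(x_0))$ and $Q_\delta^*(x_0,1)-Q_\delta^*(x_0,0)=\pm\frac32\eta$. An $\eta$-optimal policy therefore reveals the family through $\pi(x_0)$. If a learner solves Optimisation Problem~\ref{opt}, the laws of the data in the two families must be at total variation distance at least $1/3$.

Except on an event of probability at most $n^2/N$, the states $x_1,\dots,x_n$ are distinct. Given distinct states, the parameters $s(x_i)$ are independent. The distance between the laws of the data is thus at most $n\,\mathrm{TV}(\mathsf P_+,\mathsf P_-)+n^2/N$. Taking $N\ge12n^2$ gives $n\,\mathrm{TV}(\mathsf P_+,\mathsf P_-)\ge1/4$, and Step 3 completes the proof.
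\end{proof}

\begin{rem}
The lower bounds also hold along a trajectory, in which $x_{i+1}$ is one of the next states of $x_i$ and the actions are chosen adaptively. Indeed, the kernel above ignores the action, and no state is generated twice except with probability at most $(nm+1)^2/N$.
\end{rem}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:tests}~(i)]
Let $\Syl_\tau(z_1,\dots,z_{4q})$ be the matrix whose $l$-th row is the $l$-th row of $\Syl_\tau(h_{z_l})$. For $m\ge4q$, define
\[
\psi_{f,t}(z_1,\dots,z_m):=\Big(\frac4{\iota\tau_0}\Big)^{2q}\sum_{j=0}^{2q}\re\det\Syl_{\tau_j}(z_1,\dots,z_{4q}).
\]
Under $\PP^{\otimes m}$ the rows are independent, and their means are the rows of $\Syl_{\tau_j}(h)$. The determinant is multilinear, so $\E[\psi_{f,t}]$ is the number in Lemma~\ref{lem:resultant}. Each row has $\ell^1$-norm at most $CRq^2\le e^{CS}$. Hence $|\psi_{f,t}|\le e^{CqS}\le e^{CRS^3}$. The numbers $q$, $\iota$ and $\tau_j$ do not depend on $(f,t)$, while $\bar\beta$ and the Fourier coefficients are Borel functions of their arguments. Thus $\psi$ is Borel.
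\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tests}~(ii)]
Let $\E_m$ denote the average over $Z_1,\dots,Z_m$, put $G_m(\beta):=\E_m[\ell(\beta,Z)]$, and define
\[
\psi_{f,t}:=\frac2\theta\min_{[0,\bar\beta]}G_m .
\]
Then $|\psi_{f,t}|\le6R/\theta$ and $\E[\min G_m]\le\min G_\PP$. By Lemma~\ref{lem:window}, it suffices to show that
\begin{equation}\label{eq:bias}
\E\Big[\min_{[0,\bar\beta]}G_m\Big]\ge\min_{[0,\bar\beta]}G_\PP-\frac{Re^{4R}}{2m}.
\end{equation}
Let $\beta^*$ minimise $G_\PP$ on $[0,\bar\beta]$. Let $K_z$ be the probability measure proportional to $e^{\beta^*(t-f(y))-\|z-y\|/\delta}\nu(\mathrm dy)$, so that $K_{z'}\le e^{2R}K_z$ for all $z,z'$. The continuous function $v(z):=\int(t-f)\D K_z$ satisfies $\E_\PP[v]=G_\PP'(\beta^*)$. Let $z_+$ and $z_-$ be a maximiser and a minimiser of $v$, and put
\[
\kappa:=\frac{\E_m[v]-\E_\PP[v]}{v(z_+)-v(z_-)},
\]
with $\kappa:=0$ if $v$ is constant. Then $\E[\kappa^2]\le1/(4m)$.

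If $|\kappa|\le e^{-2R}$, let $K_z':=K_z-\kappa(K_{z_+}-K_{z_-})$. Its density with respect to $K_z$ is within $|\kappa|e^{2R}\le1$ of one. It is therefore a probability measure, and $H(K'_z\mid K_z)\le e^{4R}\kappa^2$. If $|\kappa|>e^{-2R}$, let $K'_z:=\int K_{z'}\PP(\mathrm dz')$, for which $H(K_z'\mid K_z)\le2R$. In both cases
\[
H(K_z'\mid K_z)\le2Re^{4R}\kappa^2,\qquad\E_m\Big[\int(t-f)\D K_Z'\Big]=G_\PP'(\beta^*).
\]
We have $\ell(\beta,z)-\ell(\beta^*,z)=\log\int e^{(\beta-\beta^*)(t-f)}\D K_z$. The entropy variational formula thus yields
\[
G_m(\beta)\ge G_m(\beta^*)+(\beta-\beta^*)G_\PP'(\beta^*)-2Re^{4R}\kappa^2 .
\]
The middle term is non-negative on $[0,\bar\beta]$. Minimising over $\beta$ and taking expectations proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $Q\in\NN$, fix $Q^\circ\in\NN$ with $\|Q^\circ-\HH Q\|_\infty\le u$. Let $Q'\in\NN$ satisfy $\|Q'-Q^\circ\|_\infty\ge12u$, and consider $\Sigma_Q(Q^\circ,Q')$. We have $B\,\Phi_{f_i}(\widehat\PP(x_i,a_i))=\HH Q(x_i,a_i)$. If $|d_i|\ge6u$, it follows that
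\[
\sgn(d_i)\big(t_i-\Phi_{f_i}(\widehat\PP(x_i,a_i))\big)\ge u/B,
\]
so the $i$-th summand has conditional mean at least $1$. By coverage, $\Sigma_Q(Q^\circ,Q')$ is a sum of $n$ independent variables in $[-M,M]$, each with mean at least $(u/p)^p$. By Hoeffding's inequality and a union bound over $(Q,Q')$, all these sums are positive with probability at least $2/3$, provided that
\begin{equation}\label{eq:n}
n\ge2M^2(p/u)^{2p}\log\big(3(p/u)^{2p}\big).
\end{equation}

On this event $Q_k^\circ$ meets the condition in step 3 of the algorithm. Since $\Sigma_{Q_k}$ is antisymmetric, no critic at distance at least $12u$ from $Q_k^\circ$ meets it. Hence $\|Q_{k+1}-\HH Q_k\|_\infty\le13u$ for every $k$. The contraction property gives
\[
\|Q_K-Q^*_\delta\|_\infty\le\gamma^KB+13uB\le14uB,
\]
and by \eqref{eq:greedy} the returned policy is $\eta$-optimal. Both claims follow by inserting Proposition~\ref{prop:tests}, with $\theta=u/B=\eta/(30B^3)$, into \eqref{eq:n}.
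\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(a)]
We verify the hypotheses of Lemma~\ref{lem:hard} with $d=1$ and $\omega:=4\log\Lambda$. The payoff has a small Gaussian part, through which the reference law moves the minimiser of $G$. It also has a rare jump part, which creates the oscillation.

\emph{Jumps.} Let $\Upsilon(\mathrm dy):=\sigma^2(1+\cos(\omega\log y))\D y$ on $(0,\Lambda^2]$, and let $\mathcal J:=\sum_{j\ge0}\Upsilon^{*j}/j!$. The measure $\mathcal J$ has mass at most $e^{2\sigma^2\Lambda^2}\le2$. For $b\in I$, the identity $\int_0^\infty e^{-by}y^{i\omega}\D y=\Gamma(1+i\omega)b^{-1-i\omega}$ gives
\[
\Psi(b):=\log\int e^{-by}\mathcal J(\mathrm dy)=\int e^{-by}\Upsilon(\mathrm dy)
=\sigma^2\Big(\frac1b+\alpha(b)\cos(\omega\log b-\varphi)\Big)+O(e^{-\Lambda}),
\]
where $\alpha(b):=|\Gamma(1+i\omega)|/b$ and $\varphi:=\arg\Gamma(1+i\omega)$. Since $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)$, we have $|\Gamma(1+i\omega)|=\Lambda^{-2\pi+o(1)}$. Thus $\Lambda^{-7}\le\alpha\le\Lambda^{-5}$ on $I$ for large $\Lambda$.

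\emph{The blueprint.} Take the product of the standard normal law restricted to $[-\Lambda,\Lambda]$, with variable $x$, and of $\mathcal J$, with variable $y$. Multiply it by $\exp(-\frac\varepsilon\delta+\frac54-\frac1{2\Lambda^2})$. Assign to $(x,y)$
\[
\text{the position }\ \frac{\delta x}\Lambda\qquad\text{and the payoff }\ \min\Big\{1,\ \frac12+\frac{\sigma x+y}{\Lambda^3}\Big\}.
\]
This measure has mass at most $1/4$, because $\varepsilon/\delta\ge10$. Divide the remaining mass equally among three sites $z_1,z_2,z_3$ with payoff $1$ and positions $-\delta,\delta,2\delta$. Each has mass at least $1/4\ge e^{-\varepsilon/(3\delta)}$, and the positions have diameter $3\delta\le1/2$. This is a blueprint.

\emph{The dual objective.} The distances from the three sites to $\delta x/\Lambda$, divided by $\delta$, are $1+x/\Lambda$, $1-x/\Lambda$ and $2-x/\Lambda$. Let $\beta=\Lambda^3b$ with $b\in I$. The sites themselves and the cap on the payoff change $e^{\ell}$ by at most $e^{\varepsilon/\delta-\Lambda^2/2}$, which is at most $e^{-\Lambda}$ for small $\eta$. Truncating the normal law also has an effect of $O(e^{-\Lambda})$. Up to errors $O(e^{-\Lambda})$, the Gaussian integral therefore gives
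\begin{align*}
\ell(\beta,z_1)&=\tfrac12\sigma^2b^2+\Psi(b)+\sigma b/\Lambda+\tfrac14,\\
\ell(\beta,z_2)&=\tfrac12\sigma^2b^2+\Psi(b)-\sigma b/\Lambda+\tfrac14,\\
\ell(\beta,z_3)&=\tfrac12\sigma^2b^2+\Psi(b)-\sigma b/\Lambda-\tfrac34 .
\end{align*}
Let $\overline\PP:=(\frac12,\frac14,\frac14)$ and $\PP_s:=(\frac12+v_1,\ \frac14-v_1+v_2,\ \frac14-v_2)$, where
\[
v_1:=-\tfrac12\sigma\Lambda(s-s^{-2}),\qquad v_2:=\sigma^2\big(\tfrac12s^2-2s^{-1}\big).
\]
Then $|\phi_s|\le2\sigma\Lambda^3+8\sigma^2\Lambda\le\sigma\Lambda^4$, which gives hypothesis (i). With $\Theta(b):=b^2/2+1/b$ we obtain
\begin{align*}
G_{\PP_s}(\Lambda^3b)&=\tfrac12\sigma^2b^2+\Psi(b)+2v_1\sigma b/\Lambda+v_2+O(e^{-\Lambda})\\
&=\sigma^2\Big(\Theta(b)-\Theta(s)-\Theta'(s)(b-s)+\alpha(b)\cos(\omega\log b-\varphi)\Big)+O(e^{-\Lambda}).
\end{align*}
Since $\Theta''\ge1$, the function $D(b,s):=\Theta(b)-\Theta(s)-\Theta'(s)(b-s)$ has the required properties. As $\Lambda$ is a fixed power of $1/\eta$, the error is at most $\sigma^2\Lambda^{-12}=\eta\Lambda^3$ for small $\eta$. This gives hypothesis (ii).
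\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}~(b)]
Put $\rho:=\varepsilon/(4\delta)$ and $\omega:=2\rho\log\Lambda$. The hypotheses give $e^{-\rho/4}\le\eta\le\Lambda^{-25}$ and $\Lambda\ge\rho^2$. In particular, $\rho$ and $\Lambda$ are large when $\eta$ is small, and then $\omega\le\Lambda^{3/4}$. We again verify the hypotheses of Lemma~\ref{lem:hard}.

\emph{An oscillating mixture.} Let $F(v):=\log(1+e^{\rho(1-v)})$, so that $F''(v)=\rho^2/(4\cosh^2(\rho(v-1)/2))$. Define
\[
E(b):=\int_0^2F(b/u)\,u\big(1+\cos(\omega\log u)\big)\D u,
\qquad
c_\omega:=\int_{1/2}^{3/2}F''(v)v^{-1-i\omega}\D v,
\]
and let $c_0\in[\rho/2,2\rho]$ be the last integral with $\omega=0$. Differentiate twice and substitute $v=b/u$. For $b\in I$ this gives
\[
E''(b)=\int_{b/2}^\infty F''(v)\big(1+\cos(\omega\log(b/v))\big)\frac{\mathrm dv}v
=c_0+\re(c_\omega b^{i\omega})+O(\rho^2\Lambda e^{-\rho/2}).
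\]
Since $|E(1)|+|E'(1)|=O(\rho)$, integrating twice gives numbers $e_0,e_1=O(1)$ such that
\begin{equation}\label{eq:E}
\frac{E(b)}{c_0}=\frac{b^2}2+e_1b+e_0+\re\frac{c_\omega b^{2+i\omega}}{c_0(1+i\omega)(2+i\omega)}+O(\Lambda^2\eta),\qquad b\in I.
\end{equation}
To estimate $c_\omega$, write
\[
\frac{c_\omega}\rho=\int_{-\rho/2}^{\rho/2}\frac{(1+x/\rho)^{-1-i\omega}}{4\cosh^2(x/2)}\D x
\]
and move the contour to $\im x=-2\pi$. The vertical sides contribute $O(e^{-\rho/2})$. On the new horizontal side $\arg(1+x/\rho)\le-4/\rho$, so it contributes $O(\Lambda^{-8})$. The only pole crossed is the double pole at $-i\pi$. Its residue has modulus
\[
\frac{|1+i\omega|}{\rho}\,|1-i\pi/\rho|^{-2}\,e^{-\omega\arctan(\pi/\rho)}=\Lambda^{-2\pi+o(1)}\qquad(\rho\to\infty).
\]
Hence $\Lambda^{-7}\le|c_\omega|/\rho\le\Lambda^{-6}$. The oscillating term in \eqref{eq:E} is therefore of the form $\alpha(b)\cos(\omega\log b-\varphi)$, with $\Lambda^{-11}\le\alpha\le\Lambda^{-5}$ on $I$.

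\emph{The blueprint.} Split $(0,2]$ into $\lceil e^{\rho/4}\rceil$ equal intervals. Take a regular simplex of side $1/2$ with one vertex for each interval and three further vertices $z_1,z_2,z_3$. To each vertex $z$ we attach a finite measure $\kappa_z$ on $\R$:
\begin{itemize}
\item for the interval with right endpoint $u$, mass $1$ at $0$ and mass $e^\rho$ at $\rho/u$;
\item for $z_1$, mass $1$ at $-1$; for $z_2$, mass $e$ at $1$; for $z_3$, mass $1/e$ at $1$.
\end{itemize}
Then $\log\int e^{-by}\kappa_z(\mathrm dy)$ equals $F(b/u)$, $b$, $1-b$ and $-1-b$, respectively. Place $e^{-\varepsilon/\delta}\kappa_z$ at position $z$, with payoff $\min\{1,\frac12+y/\Lambda^3\}$. This uses total mass at most $1/2$. Divide the rest equally among sites of payoff $1$, one at each vertex. Each site has mass at least $\frac14e^{-\rho/4}\ge e^{-\varepsilon/(3\delta)}$, so this is a blueprint.

\emph{The dual objective.} Let $b\in I$. The sites and the cap change $e^{\ell(\Lambda^3b,z)}$ by at most $e^{4\rho-\Lambda^2/2}\le e^{-\rho}$. The other vertices are damped by $e^{-1/(2\delta)}\le e^{-2\rho}$, and together contribute $O(e^{-3\rho/4})$. Therefore
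\[
\ell(\Lambda^3b,z)=\log\int e^{-by}\kappa_z(\mathrm dy)+O(\eta).
\]
Let $\PP_s$ give the vertex of an interval $J$ the mass $\sigma^2c_0^{-1}\int_Ju(1+\cos(\omega\log u))\D u$. The map $u\mapsto F(b/u)$ is monotone with values in $[0,\rho+1]$, so these vertices contribute $\sigma^2E(b)/c_0+O(\eta)$ to $G_{\PP_s}(\Lambda^3b)$. Let $w\ge1/2$ be the remaining mass. Give $z_1,z_2,z_3$ the masses
\[
\frac w2+v_1,\qquad\frac w4-\frac{v_1}2+v_2,\qquad\frac w4-\frac{v_1}2-v_2,
\]
where $2v_1:=-\sigma^2(s+e_1)$ and $2v_2:=\sigma^2(s^2/2-e_0)$. These three vertices contribute $2v_1b+2v_2+O(\eta)$.

Let $\overline\PP$ be the law with $v_1=v_2=0$. Then $|\phi_s|=O(\sigma^2)$, so hypothesis (i) holds. By \eqref{eq:E},
\[
G_{\PP_s}(\Lambda^3b)=\sigma^2\Big(\tfrac12(b-s)^2+\alpha(b)\cos(\omega\log b-\varphi)\Big)+O(\Lambda^2\eta).
\]
For large $\Lambda$ the error is at most $\eta\Lambda^3=\sigma^2\Lambda^{-12}$, so hypothesis (ii) holds as well.
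\end{proof}

\end{document}
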